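\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\X{\mathbf{X}}
\def\K{\mathbf{K}}
\def\B{\mathbf{B}}
\def\M{\mathbf{M}}
\def\om{\mathbf{\Omega}}
\def\R{\mathbb{R}}

\title{Asymptotic guarantees for chance-constraints\\ by repeated squaring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasserre showed that a hierarchy of semidefinite programs yields polynomial
outer approximations of the feasible set of a semi-algebraic
chance-constraint, with an excess volume that tends to zero. We give a short
elementary proof. For constraints $g_j\geq0$, suitably scaled, the polynomials
$(1+4^{-k}\sum_jg_j(1-g_j)^{2k})^{4^k}$ are feasible for the dual hierarchy,
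because squaring preserves feasibility. They converge boundedly to the
indicator function of the constraint set, because $1+t\leq e^t$. No
Positivstellensatz, representing measure or approximation theorem is involved,
and two hypotheses of the original theorem can be dropped. A variant of the
argument covers Gaussian noise.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} a decision $\x$ range over a compact set
$\X\subset\R^n$ with Lebesgue measure $\lambda$, and let $\omega$ be a random
vector whose law $\mu$ has support $\om\subset\R^r$. Except in
\S\ref{sec-noncompact}, $\om$ is compact. Put $\B:=\X\times\om$ and
$\nu:=\lambda\otimes\mu$. Nonzero polynomials $g_1,\ldots,g_m$ define the set
\begin{equation}
\label{setk}
\K:=\{(\x,\omega)\in\B:\ g_j(\x,\omega)\geq0,\ j=1,\ldots,m\},
\end{equation}
with sections $\K_\x:=\{\omega:(\x,\omega)\in\K\}$. The decision $\x$ meets the
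constraints with probability $F(\x):=\mu(\K_\x)$. For a risk level
$\epsilon\in(0,1)$, the acceptable decisions therefore form the set
\[
\X^*_\epsilon:=\{\x\in\X:\ F(\x)\geq1-\epsilon\}.
\]

Building on \cite{hls,jasour}, Lasserre \cite{source} obtains polynomials
$h^*_d$ from a hierarchy of semidefinite programs. His main theorem
\cite[Theorem 3.2]{source} says that $h^*_d\geq F$ and
$\int h^*_d\,d\lambda\to\int F\,d\lambda$. As a consequence the sets
$\{h^*_d\geq1-\epsilon\}$ contain $\X^*_\epsilon$ and converge to it in volume.

The substance of the theorem is the convergence of the optimal values, which
\cite{source} takes from the work of Henrion, Lasserre and Savorgnan on volumes
\cite[Theorem 3.2]{hls}. Their proof bounds all the pseudo-moments and extracts
a weak-$\star$ limit. It represents the limit by a measure on $\K$ through
Putinar's theorem \cite{putinar}, represents the slack sequence by a second
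measure, and identifies the sum of the two by the Stone--Weierstrass theorem.

The later analyses of Korda and Henrion \cite{korda} and of Schlosser, Tacchi
and Lazarev \cite{schlosser} work on the dual side of a closely related
hierarchy. They approximate the indicator function from above by a polynomial,
and then certify it by an effective form of Putinar's theorem (optimal forms of
which are announced in \cite{optimal}). Recently Henrion and Lasserre \cite{hl}
have built feasible polynomials directly from univariate ones, for the sublevel
set of a single positive quasi-homogeneous polynomial. These works also give
rates of convergence, which are not our concern here.

\subsection*{Contribution}

We prove convergence for an arbitrary set (\ref{setk}) by writing down a
minimizing sequence for the dual hierarchy:
\begin{equation}
\label{pk}
p_k:=\Bigl(1+\frac{v_k}{4^k}\Bigr)^{4^k},\qquad
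v_k:=\sum_{j=1}^m g_j\,(1-g_j)^{2k}.
\end{equation}
The verification (Lemma \ref{lem-main}) uses the identity $(1+q)^2=1+2q+q^2$,
the inequality $1+t\leq e^t$, and bounded convergence. It replaces all of the
machinery just described. Since Putinar's theorem is not used, no ball
constraint is required among the $g_j$. We also remove the hypothesis that
$\B\setminus\K$ has nonempty interior.

The sum $v_k$ is not new. It comes from Schweighofer's proof of Putinar's
theorem \cite{schweighofer}; see also Nie and Schweighofer \cite{nie} and
Averkov \cite{averkov}. There it is a first step: a multiple of $v_k$ is
subtracted from a polynomial to make it positive on a larger and simpler set,
after which P\'olya's theorem and the Archimedean hypothesis are still needed.
Our observation is that for the present problem it is enough to exponentiate
$v_k$, and that this can be done by squaring. We have not found this argument
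in the literature. The remaining steps, namely finite-dimensional duality,
integration in $\omega$ and the passage to level sets, follow
\cite{hls,source} with small shortcuts, and are given in full.

One point of the original statement needs care. The dual program displayed in
the arXiv text of \cite{source} asks that $p\geq1$ on $\K$, whereas the
semidefinite dual, as in \cite[(3.6)]{hls}, asks for a certificate of this
inequality. The absence of a duality gap must be read as referring to the
latter (Example \ref{ex-dual}). We prove all the other conclusions for both
programs (Remark \ref{rem-dual}).

\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}

Write $\R[\x,\omega]_d$ for the polynomials of degree at most $d$, and
$\Sigma_d$ for the sums of squares (SOS) of such polynomials. Let $g_0:=1$ and
$d_j:=\lceil\deg(g_j)/2\rceil$. Throughout, $d\geq\max_jd_j$. Define
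\[
Q_d:=\Bigl\{\sum_{j=0}^m\sigma_jg_j:\ \sigma_j\in\Sigma_{d-d_j}\Bigr\},
\qquad Q:=\bigcup_dQ_d.
\]
The sets $Q_d$ increase with $d$. Their union $Q$ is a convex cone that contains
all squares, and its elements are nonnegative on $\K$.

Call a polynomial $p$ \emph{admissible} if $p$ is SOS and $p\in1+Q$. Clearly
\begin{equation}
\label{major}
p\ \mbox{admissible}\quad\Longrightarrow\quad p\geq1_\K\ \mbox{on }\B.
\end{equation}

A real vector $\y$ indexed by the monomials of degree at most $2d$ defines a
linear functional $L_\y$ on $\R[\x,\omega]_{2d}$, whose values on the monomials
are the entries of $\y$. The \emph{localizing matrix} $\M_{d-d_j}(g_j\,\y)$ is
the matrix, in the monomial basis, of the quadratic form $s\mapsto L_\y(g_js^2)$
on $\R[\x,\omega]_{d-d_j}$. For $j=0$ it is the \emph{moment matrix} $\M_d(\y)$.

\subsection{The measure of a compact semi-algebraic set}

The set $1+Q$ is closed under squaring, since for $q\in Q$,
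\begin{equation}
\label{square}
(1+q)^2=1+(2q+q^2)\in1+Q.
\end{equation}

\begin{lem}
\label{lem-main}
There are admissible polynomials $p_k$, $k\geq1$, such that
$\int p_k\,d\nu\to\nu(\K)$.
\end{lem}

\begin{IEEEproof}
Multiplying the $g_j$ by a positive constant changes neither $\K$ nor $Q$. So
assume that $\sum_{j=1}^m|g_j|\leq1$ on the compact set $\B$, and define
$v_k,p_k$ by (\ref{pk}).

We have $v_k\in Q$, and $p_k$ arises from $1+4^{-k}v_k$ by squaring $2k$ times.
Hence $p_k$ is a square, and it is admissible by (\ref{square}).

On $\B$ we have $|1-g_j|\leq2$, so $|v_k|\leq4^k$. As $0\leq1+t\leq e^t$ for
$t\geq-1$, this and (\ref{major}) give
\begin{equation}
\label{sandwich}
1_\K\ \leq\ p_k\ \leq\ e^{v_k}\qquad\mbox{on }\B.
\end{equation}
For $t\in[-1,1]$, the number $t(1-t)^{2k}$ is at most $t$. As $k\to\infty$ it
tends to $0$ if $t\geq0$, and to $-\infty$ if $t<0$. Thus $v_k\leq1$ on $\B$,
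while $v_k\to0$ on $\K$ and $v_k\to-\infty$ on $\B\setminus\K$. By
(\ref{sandwich}), $0\leq p_k\leq e$ and $p_k\to1_\K$ at every point of $\B$.
Bounded convergence finishes the proof.
\end{IEEEproof}

\subsection{Semidefinite duality}
\label{sec-duality}

As in \cite{hls,source}, we use the duality theorem of semidefinite programming
under Slater's condition \cite[Theorem 3.1]{vb}. It reads as follows. Let $\ell$
be a linear form on $\R^N$, and let $A$ be an affine map from $\R^N$ to real
symmetric matrices. Suppose that $A(\bar\y)\succ0$ for some $\bar\y$, and that
$\gamma:=\sup\{\ell(\y):A(\y)\succeq0\}$ is finite. Then there is $Z\succeq0$
with
\begin{equation}
\label{multiplier}
\ell(\y)+{\rm trace}(Z\,A(\y))=\gamma\qquad\mbox{for all }\y\in\R^N.
\end{equation}
This is applied at a fixed order $d$ only. The convergence of the dual values
does not depend on it.

\section{Main Result}

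By Fubini's theorem, the number to be approximated is
\[
\rho:=\nu(\K)=\int_\X F\,d\lambda.
\]

\subsection*{Semidefinite relaxations}

The relaxation of order $d$ in \cite{source} is
\begin{equation}
\label{primal}
\begin{array}{rl}
\rho_d:=\displaystyle\sup_{\y,\z}&L_\y(1)\\
\mbox{s.t.}&L_\y(f)+L_\z(f)=\int f\,d\nu,\ \ f\in\R[\x,\omega]_{2d},\\[2pt]
&\M_d(\y)\succeq0,\quad\M_d(\z)\succeq0,\\[2pt]
&\M_{d-d_j}(g_j\,\y)\succeq0,\quad j=1,\ldots,m,
\end{array}
\end{equation}
and its semidefinite dual is
\begin{equation}
\label{dual}
\rho^*_d:=\inf\Bigl\{\int p\,d\nu:\ p\in\Sigma_d,\ p-1\in Q_d\Bigr\}.
\end{equation}

\begin{thm}
\label{th-main}
Suppose that $\K$ has nonempty interior in $\R^{n+r}$.
\begin{itemize}
\item[(a)] For every $d$ one has $\rho_d=\rho^*_d$, and the infimum in
(\ref{dual}) is attained.
\item[(b)] For any minimizer $p^*_d$, the polynomial
\[
h^*_d(\x):=\int_\om p^*_d(\x,\omega)\,\mu(d\omega),
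\]
of degree at most $2d$, satisfies $h^*_d\geq F$ at every point of $\X$, and
$\int_\X h^*_d\,d\lambda=\rho_d$.
\item[(c)] $\rho_d\downarrow\rho$ as $d\to\infty$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
(a) If $(\y,\z)$ and $p$ are feasible, then
$L_\y(1)\leq L_\y(p)\leq\int p\,d\nu$. As $p=1$ is feasible,
$\rho_d\leq\rho^*_d<\infty$.

Every nonzero polynomial $f$ that is nonnegative on $\K$ has
$\int_\K f\,d\nu>0$. Indeed $f$ cannot vanish on the whole interior of $\K$, so
it is positive on a product $U\times V\subset\K$ of nonempty open sets, and
$\mu(V)>0$ because $V$ lies in the support of $\mu$. Now take
\[
L_{\bar\y}(f):=\frac12\int_\K f\,d\nu,\qquad
L_{\bar\z}(f):=\int f\,d\nu-L_{\bar\y}(f).
\]
For $s\neq0$ of the appropriate degree, $L_{\bar\y}(g_js^2)>0$ and
$L_{\bar\z}(s^2)\geq L_{\bar\y}(s^2)>0$. So all the matrices in (\ref{primal})
are positive definite at this point.

Eliminate $\z$, and apply \S\ref{sec-duality} with these matrices as the
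diagonal blocks of $A$. The diagonal blocks of $Z$ are Gram matrices of
polynomials $\sigma_j\in\Sigma_{d-d_j}$ and $p\in\Sigma_d$, and
(\ref{multiplier}) becomes
\[
L_\y\Bigl(1+\sum_{j=0}^m\sigma_jg_j-p\Bigr)+\int p\,d\nu=\rho_d
\quad\mbox{for all }\y.
\]
Hence $p=1+\sum_j\sigma_jg_j$ and $\int p\,d\nu=\rho_d$, which proves (a).

(b) By (\ref{major}), $p^*_d\geq1_\K$ on $\B$. Integration in $\omega$ gives
$h^*_d\geq F$, and by Fubini's theorem
$\int h^*_d\,d\lambda=\int p^*_d\,d\nu=\rho_d$.

(c) The feasible sets of (\ref{dual}) increase with $d$, and their union is the
set of admissible polynomials. So $\rho_d=\rho^*_d$ decreases to
$\inf\{\int p\,d\nu:p\mbox{ admissible}\}$. This infimum is at least $\rho$ by
(\ref{major}), and at most $\rho$ by Lemma \ref{lem-main}.
\end{IEEEproof}

\subsection{Strong asymptotic guarantees}

The next statement contains Corollaries 3.3 and 3.4 of \cite{source}.

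\begin{cor}
\label{cor-sets}
In the setting of Theorem \ref{th-main}, $h^*_d\to F$ in $L_1(\X,\lambda)$,
hence in measure, and almost uniformly along a subsequence. The sets
$\X^d_\epsilon:=\{\x\in\X:h^*_d(\x)\geq1-\epsilon\}$ contain $\X^*_\epsilon$, and
\[
\lim_{d\to\infty}\lambda(\X^d_\epsilon\setminus\X^*_\epsilon)=0.
\]
\end{cor}

\begin{IEEEproof}
The function $h^*_d-F$ is nonnegative and has integral $\rho_d-\rho\to0$. This
gives the first assertion and the inclusion. Let $\delta>0$. At a point of
$\X^d_\epsilon\setminus\X^*_\epsilon$, either $h^*_d-F\geq\delta$ or
$0<1-\epsilon-F<\delta$. By Markov's inequality,
\[
\lambda(\X^d_\epsilon\setminus\X^*_\epsilon)\leq
\frac{\rho_d-\rho}{\delta}+\lambda(\{0<1-\epsilon-F<\delta\}).
\]
Let $d\to\infty$, and then $\delta\downarrow0$. The last set decreases to the
empty set, so its measure tends to zero.
\end{IEEEproof}

\begin{rem}
\label{rem-dual}
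The program displayed as the dual in \cite{source} is
\begin{equation}
\label{pointwise}
\tilde\rho_d:=\inf\Bigl\{\int p\,d\nu:\ p\in\Sigma_d,\ p\geq1\mbox{ on }\K\Bigr\}.
\end{equation}
Its feasible set contains that of (\ref{dual}) and consists of majorants of
$1_\K$. Thus $\rho\leq\tilde\rho_d\leq\rho_d$, and $\tilde\rho_d\to\rho$. The
infimum is attained as well. Indeed the Gram matrices $Z\succeq0$ of feasible
polynomials form a closed set, and the objective is ${\rm trace}(Z\M)$, where
$\M\succ0$ is the moment matrix of $\nu$; so its sublevel sets are compact. The
proofs of Theorem \ref{th-main}(b) and Corollary \ref{cor-sets} now apply
unchanged to the minimizers of (\ref{pointwise}), with $\tilde\rho_d$ in place
of $\rho_d$.
\end{rem}

\subsection{Inner approximations}

Following \cite{source}, suppose that $\B\setminus\K$ is covered by finitely many
sets $\K^i$ of the form (\ref{setk}), with nonempty interiors and with
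$\sum_i\nu(\K^i)=\nu(\B\setminus\K)$. Let $H_d$ be the sum of the polynomials
$h^*_d$ that Theorem \ref{th-main} gives for the $\K^i$. Then $H_d\geq1-F$ on
$\X$, and $\int H_d\,d\lambda\to\int(1-F)\,d\lambda$. Apply the proof of
Corollary \ref{cor-sets} to $H_d$ and $1-F$ at the level $\epsilon$, and take
complements. This yields
\[
\{\x\in\X:H_d(\x)<\epsilon\}\ \subset\ \{\x\in\X:F(\x)>1-\epsilon\},
\]
and the volume of the difference tends to zero.

\subsection{Accelerating convergence}

In \cite{source}, linear equations derived from Stokes' formula are added to
(\ref{primal}). Whenever added constraints hold for the moments of the pair
$(1_\K\nu,\,1_{\B\setminus\K}\nu)$, this pair remains feasible. The new optimal
value then lies between $\rho$ and $\rho_d$, so it also tends to $\rho$.

\subsection{The non-compact case}
\label{sec-noncompact}

An extension to Gaussian noise is outlined in \cite{source}, by way of
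Carleman's condition and the moment problem. Apart from the finiteness of the
moments, we used the compactness of $\om$ only to prove Lemma \ref{lem-main}.
For unbounded $\om$ we give up the explicit formula and apply (\ref{square})
once. The use of polynomial density to detect the set where a constraint is
violated is familiar from results on the support of a representing measure; see
Lasserre \cite{kmoment} and Marshall \cite{marshall}.

\begin{thm}
\label{th-noncompact}
Lemma \ref{lem-main}, and with it all the results above, remain true if the
compactness of $\om$ is replaced by the condition
$\int e^{c\|\omega\|}\,d\mu<\infty$ for some $c>0$.
\end{thm}

\begin{IEEEproof}
We first recall a classical fact: if a measure $\tau$ on $\R^N$ has
$\int e^{b\|\xi\|}\,d\tau(\xi)<\infty$ for some $b>0$, then the polynomials are
dense in $L_4(\tau)$. To see this, let $f\in L_{4/3}(\tau)$ annihilate all
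polynomials. By H\"older's inequality, $\int|f|\,e^{b\|\xi\|/4}\,d\tau<\infty$.
So the Fourier transform of $f\tau$ is real analytic on $\R^N$, and all its
derivatives vanish at the origin. It is therefore zero, and $f=0$.

Partition $\B\setminus\K$ into $A_1,\ldots,A_m$, where $A_j$ is the set on which
$j$ is the first index with $g_j<0$. Let $a_j:=|g_j|^{-1/2}$ on $A_j$, and
$a_j:=0$ elsewhere. Then
\[
1_\K=1+\sum_{j=1}^mg_j\,a_j^2\qquad\mbox{on }\B.
\]
The fact above applies to $\tau_j:=g_j^2\,\nu$ with $b=c/2$, and
$\int a_j^4\,d\tau_j=\nu(A_j)<\infty$. Choose polynomials $s_{jk}$ that tend to
$a_j$ in $L_4(\tau_j)$ as $k\to\infty$. By the Cauchy--Schwarz inequality,
$s_{jk}^2\to a_j^2$ in $L_2(\tau_j)$, which means that
$g_js_{jk}^2\to g_ja_j^2$ in $L_2(\nu)$. Hence
\[
u_k:=1+\sum_{j=1}^mg_j\,s_{jk}^2\ \to\ 1_\K\qquad\mbox{in }L_2(\nu).
\]
By (\ref{square}), $p_k:=u_k^2$ is admissible, and
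$\int p_k\,d\nu=\|u_k\|^2_{L_2(\nu)}\to\nu(\K)$.
\end{IEEEproof}

\subsection{An example}

We close by showing that (\ref{dual}) cannot be replaced by (\ref{pointwise}) in
the equality $\rho_d=\rho^*_d$, even under all the hypotheses of \cite{source}.

\begin{ex}
\label{ex-dual}
Let $\X=\om=[-1,1]$, let $\mu$ be uniform, and take $g_1=1-x^2$,
$g_2=1-\omega^2$, $g_3=x^3$. Then $\K=[0,1]\times[-1,1]$. At order $d=2$ the
constraint attached to $g_3$ is just $L_\y(x^3)\geq0$. So the moment vector $\y$
of $\nu$, with $\z=0$, is feasible for (\ref{primal}), and $\rho_2=\nu(\B)=2$. On
the other hand $(1+x-x^2)^2\geq1$ on $\K$, whence
\[
\tilde\rho_2\leq\int_{-1}^1(1+x-x^2)^2\,dx=\frac{26}{15}<\rho_2.
\]
\end{ex}

\section{Conclusion}

Convergence of the hierarchy does not require a certificate for every polynomial
that is positive on $\K$. One sequence of certified majorants of $1_\K$ is
enough, and repeated squaring produces such a sequence from the constraints
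themselves. The degree of $p_k$ grows exponentially with $k$, so formula
(\ref{pk}) is a tool for the proof and is not meant for computation. For
quantitative bounds we refer to \cite{korda,schlosser,hl}.

\end{document}
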